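\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\dom}{\mathsf{D}}
\newcommand{\var}{\mathcal{V}}
\newcommand{\ldc}{\mathcal{L}_{\mathit{DC}}}
\newcommand{\Verif}{\mathrm{Verif}}
\newcommand{\tr}{\mathit{tr}}
\newcommand{\last}{\mathit{last}}
\newcommand{\pal}{\mathit{pal}}

\title{A Dichotomy for Verifying Common Knowledge in Finite-Domain Programs with Perfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dichotomy for Verifying Common Knowledge}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Program-epistemic logics are built on a user-chosen base language of functions and predicates. We determine for which finite-domain base languages verification stays decidable when loops and common knowledge are added. We assume that every domain element has a constant, that agents have synchronous perfect recall, that control flow is public, and that each test is either an atom or a statement of common knowledge among all agents. Under these assumptions, verification is decidable if and only if the base language has a Taylor polymorphism. This is the condition that separates the polynomial-time from the NP-complete cases of constraint satisfaction. Over the Booleans, the decidable cases are exactly the Horn, dual Horn, 2-CNF and affine languages. The key step is that the common-knowledge relation of every finite system preserved by a Taylor operation is recognised by a computable finite automaton. We also characterise the base languages over which common knowledge reduces to boundedly iterated knowledge.
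\end{abstract}

\section{Introduction \& Preliminaries}\label{sec:intro}

Protocols run for an unbounded number of rounds, and their participants remember what they have seen. When the participants must act simultaneously, correctness depends on their common knowledge~\cite{HM90,DM90}. In this work, we ask which data operations a program may use if such properties are to be verified automatically. We begin with the notions needed to state the answer.

\paragraph{\bf Common Knowledge and Perfect Recall.}
A fact is common knowledge in a group if it holds at every world that can be reached by a chain of indistinguishability steps of the group's members~\cite{FHMV}. Under perfect recall, worlds are whole histories. Hence, even for a finite-state program, the models grow without bound, and so may the chains. A chain can simulate a Turing machine. Indeed, van der Meyden and Shilov~\cite{MS99} proved that model checking knowledge and linear time under synchronous perfect recall is decidable without common knowledge, and undecidable with it. Decidability can be regained by restricting who observes what, for instance to broadcast environments~\cite{Mey96}.

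\paragraph{\bf Program-Epistemic Logics.}
Belardinelli, Boureanu, Malvone and Rajaona~\cite{BBMR22}, building on~\cite{GRB17}, describe systems by concrete programs. Each variable is typed with the group of agents who observe it. Agents have perfect recall, tests are public announcements, and nondeterministic choices between programs are public. Terms and atoms come from a \emph{base language}, which is left as a parameter. They reduce validity to first-order validity, for programs without loops and formulas without common knowledge.

\paragraph{\bf Our Work: Classifying the Base Languages.}
That parameter suggests another route to decidability. We leave observations unrestricted, add loops and common knowledge, and classify the base languages. We treat finite domains with a constant for each element. Programs may test atoms, and may branch and loop on what is common knowledge among all agents. Some restriction on tests is necessary, since arbitrary tests make every base language undecidable (Remark~\ref{rem:tests}). Specifications may nest knowledge, common knowledge of any group, and program modalities freely.

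In this setting, verification is decidable exactly when the base language is preserved by a \emph{Taylor operation}. By the theorem of Bulatov and Zhuk~\cite{Bul17,Zhu20}, it follows that, unless $\mathrm{P}=\mathrm{NP}$,
\begin{quote}
\emph{verification of looping programs is decidable if and only if satisfiability of conjunctions of atoms is solvable in polynomial time.}
\end{quote}
Our dichotomy itself uses neither their theorem nor any complexity assumption.

\paragraph{\bf Contributions.}
\begin{enumerate}
\item We define the logic $\ldc$ and its programs, with the restrictions above (Sections~\ref{sec:logic} and~\ref{sec:programs}).
\item We prove a \emph{bounded crossing theorem}. In a finite system preserved by a Taylor operation, fix a time $i$. Any chain between two histories can be replaced by one along which the state at time $i$ changes boundedly often. The bound depends neither on $i$ nor on the length of the histories (Section~\ref{sec:crossing}).
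\item We deduce that common knowledge in such systems is effectively regular. This yields decision procedures for $\ldc$ over Taylor base languages, and for $\mathrm{CTL}^*$ with common knowledge over these systems (Sections~\ref{sec:regular} and~\ref{sec:formulas}).
\item We prove undecidability for all the other base languages, with two agents, one loop and one common-knowledge operator. We also determine when common knowledge reduces to boundedly iterated knowledge (Section~\ref{sec:classification}).
\end{enumerate}

\section{Base Languages and the Logic $\ldc$}\label{sec:logic}

\subsection{Base Languages}

A \emph{base language} $\Gamma$ consists of a finite domain $\dom$ with $|\dom|\geq 2$, and finitely many functions and predicates on $\dom$. These include equality and a constant for each element. Terms $e$ and atoms $\pi$ are formed as usual. A relation is \emph{pp-definable} if it is defined by an existentially quantified conjunction of atoms.

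\paragraph{\bf Polymorphisms.}
An operation \emph{preserves} a relation if applying it coordinatewise to tuples of the relation gives a tuple of the relation. A \emph{polymorphism} of $\Gamma$ is an operation on $\dom$ that preserves all predicates and the graphs of all functions. Because of the constants, every polymorphism $f$ is \emph{idempotent}, i.e., $f(x,\dots,x)=x$.

\begin{definition}
An idempotent operation $f$ of arity $k$ is a \emph{Taylor operation} if, for each $i\leq k$, it satisfies an identity $f(z_1,\dots,z_k)=f(z'_1,\dots,z'_k)$ in two variables $x,y$, with $z_i=x$ and $z'_i=y$.

Ternary operations $p_1,\dots,p_r$ form a \emph{Hagemann--Mitschke chain} if
\[
x=p_1(x,y,y),\quad p_i(x,x,y)=p_{i+1}(x,y,y)\ \ (1\leq i<r),\quad p_r(x,x,y)=y .
\]
\end{definition}

For instance, $x\vee y$, $x\wedge y$, majority and $x\oplus y\oplus z$ are Taylor operations. The last is also a Hagemann--Mitschke chain with $r=1$.

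We use three published facts. A \emph{divisor} of an algebra is a quotient of one of its subalgebras.
\begin{description}
\item[(F1)] A relation on $\dom$ is pp-definable iff all polymorphisms preserve it~\cite{Gei68,BKKR69}.
\item[(F2)] A finite idempotent algebra has no Taylor term operation iff it has a two-element divisor whose operations are all projections (see~\cite{BJK05} and \cite[Cor.~3]{Zhu24}).
\item[(F3)] A finite idempotent algebra without a Hagemann--Mitschke chain of term operations has a two-element divisor whose operations are all monotone. This combines \cite{HM73}, \cite[Thm.~9.14]{HMc88} and \cite{Val09,Sze92}; see also~\cite{VW14}.
\end{description}

\subsection{Syntax and Semantics of $\ldc$}

\paragraph{\bf Agents and variables.}
Let $\Ag$ be a finite nonempty set of agents and $\var$ a finite set of variables. Each variable has a set of observers, possibly empty. The set of \emph{states} is $S=\dom^{\var}$. We write $s\sim_a t$ if $s$ and $t$ agree on the variables that $a$ observes.

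\begin{definition}
The formulas of $\ldc$ over $\Gamma$ are given by
\[
\alpha ::= \pi \mid \neg\alpha \mid \alpha\wedge\alpha \mid C_G\,\alpha \mid \square_P\,\alpha ,
\]
where $\emptyset\neq G\subseteq\Ag$ and $P$ is a program (Definition~\ref{def:programs}). We write $K_a\alpha$ for $C_{\{a\}}\alpha$, and $E_G\alpha$ for $\bigwedge_{a\in G}K_a\alpha$.
\end{definition}

\paragraph{\bf Epistemic models.}
A \emph{history} $u$ is a nonempty finite sequence of states, whose final state is $\last(u)$. We write $u\approx_a v$ if $u$ and $v$ have equal length and are related by $\sim_a$ at every time. A \emph{model} $W$ is a set of histories of equal length. A \emph{$G$-walk} in $W$ is a sequence $u_0\approx_{a_1}u_1\approx_{a_2}\cdots\approx_{a_n}u_n$ of members of $W$, with $n\geq0$ and all $a_i\in G$.

In Section~\ref{sec:programs} we define the set $\tr(P)$ of traces of a program, and the update $W\cdot\sigma$ of a model by a trace. Truth and update are defined by mutual recursion on the syntax.

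\begin{definition}
For $u\in W$, the Boolean connectives have their usual meaning, and
\begin{alignat*}{2}
(W,u)&\models\pi &&\text{ iff } \last(u)\text{ satisfies }\pi,\\
(W,u)&\models C_G\alpha &&\text{ iff } (W,v)\models\alpha\text{ whenever a $G$-walk in $W$ joins $u$ to $v$},\\
(W,u)&\models\square_P\alpha &&\text{ iff } (W\cdot\sigma,v)\models\alpha\text{ for all }\sigma\in\tr(P)\\
& &&\phantom{\text{ iff }}\text{and all $v\in W\cdot\sigma$ that extend $u$}.
\end{alignat*}
A formula $\alpha$ is \emph{valid} if $(S,s)\models\alpha$ for every $s\in S$. The problem $\Verif(\Gamma)$ asks, given $\Ag$, $\var$, the observers of each variable, and $\alpha$, whether $\alpha$ is valid.
\end{definition}

\section{Programming Language}\label{sec:programs}

\begin{definition}\label{def:programs}
Commands $c$ and programs $P$ over $\Gamma$ are given by
\begin{align*}
c &::= x:=e \mid x:=* \mid \pi? \mid (C_{\Ag}\,\alpha)? \\
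P &::= c \mid P;P \mid P\sqcup P \mid P^* ,
\end{align*}
where $\alpha$ is any formula of $\ldc$. Commands of the last kind are \emph{guards}. Reading $P$ as a regular expression over commands gives its set of \emph{traces} $\tr(P)$.
\end{definition}

The command $x:=*$ gives $x$ an arbitrary value, which only the observers of $x$ see. It plays the role of the declaration $\mathbf{new}$ of~\cite{BBMR22}, and it lets a loop create fresh secrets in every round. A conjunction of atoms is tested, or imposed as the initial condition, by a sequence of tests. The formulas $\neg C_{\Ag}\alpha$ and $C_{\Ag}\neg C_{\Ag}\alpha$ are equivalent. So, conditionals and while-loops on $C_{\Ag}\alpha$, or on its negation, are definable in the usual way.

\paragraph{\bf Relational semantics.}
Each command $c$ has a relation $T_c\subseteq S\times S$:
\begin{align*}
T_{x:=e}&=\{(s,s[x\mapsto s(e)])\mid s\in S\},\\
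T_{x:=*}&=\{(s,s[x\mapsto d])\mid s\in S,\ d\in\dom\},\\
T_{\pi?}&=\{(s,s)\mid s\text{ satisfies }\pi\}.
\end{align*}
For a guard $c$, we let $T_c$ be the identity relation.

\begin{definition}
The model $W\cdot c$ consists of the histories $us$ such that $u\in W$, $(\last(u),s)\in T_c$ and, if $c$ is a guard $\beta?$, also $(W,u)\models\beta$. For $\sigma=c_1\cdots c_n$, the model $W\cdot\sigma$ is obtained by applying $c_1,\dots,c_n$ in turn.
\end{definition}

Each trace gives a separate model. This expresses that control flow is public, as the disjoint unions do in~\cite{BBMR22}.

\paragraph{\bf From programs to finite systems.}
Guards make the update depend on the whole model. We now show that we can work in a finite system that ignores them.

\begin{definition}
A \emph{system} consists of a finite set $S$, a subset $S_0\subseteq S$, relations $T_c\subseteq S^2$ for $c$ in a finite alphabet $\Sigma$, and equivalence relations $\sim_a$ on $S$ for $a\in\Ag$. For $\sigma=c_1\cdots c_n\in\Sigma^*$, its model of \emph{runs} is
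\[
U_\sigma=\{s_0\cdots s_n\mid s_0\in S_0\text{ and }(s_{i-1},s_i)\in T_{c_i}\text{ for }1\leq i\leq n\}.
\]
The system is \emph{Taylor} if some Taylor operation on $S$ preserves $S_0$, every $T_c$ and every $\sim_a$.
\end{definition}

The \emph{system of a formula} has $S_0=S=\dom^{\var}$. Its alphabet consists of all commands in the formula, including those nested inside guards.

Call $W\subseteq W'$ \emph{closed in} $W'$ if no $\Ag$-walk in $W'$ leads from $W$ to $W'\setminus W$. This relation between models is transitive.

\begin{lemma}\label{lem:closed}
Let $W$ be closed in $W'$.
\begin{enumerate}
\item For each formula $\alpha$ and each $u\in W$, $(W,u)\models\alpha$ iff $(W',u)\models\alpha$.
\item For each command $c$, the model $W\cdot c$ consists of the members of $W'\cdot c$ that extend a member of $W$, and it is closed in $W'\cdot c$.
\end{enumerate}
\end{lemma}
\begin{proof}
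We use simultaneous induction on formulas and commands, for all $W,W'$. The description of $W\cdot c$ follows from its definition, using item~1 for the tested formula when $c$ is a guard. If $us\in W\cdot c$, $vt\in W'\cdot c$ and $us\approx_a vt$, then $u\approx_a v$. So $v\in W$, and $vt\in W\cdot c$.

In item~1, atoms and connectives are immediate. For $C_G\alpha$, the walks from $u$ are the same in both models. For $\square_P\alpha$, apply item~2 along any $\sigma\in\tr(P)$. It shows that $W\cdot\sigma$ is closed in $W'\cdot\sigma$ and contains the same extensions of $u$. Then apply the induction hypothesis to $\alpha$.\qed
\end{proof}

In the system of a formula, say that $v\in U_{\rho\sigma}$ \emph{passes the guards of $\sigma$} if the following holds. Whenever $\sigma=\sigma'c\,\sigma''$ and $c$ is a guard $\beta?$, the prefix $v'\in U_{\rho\sigma'}$ of $v$ satisfies $(U_{\rho\sigma'},v')\models\beta$.

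\begin{proposition}\label{prop:guards}
For all $\rho,\sigma\in\Sigma^*$, the model $U_\rho\cdot\sigma$ consists of the members of $U_{\rho\sigma}$ that pass the guards of $\sigma$, and it is closed in $U_{\rho\sigma}$.
\end{proposition}
\begin{proof}
We use induction on $\sigma$, the empty trace being trivial. Consider $\sigma c$. If $c$ is not a guard, then $U_{\rho\sigma}\cdot c=U_{\rho\sigma c}$. If $c$ is a guard $\beta?$, then $U_{\rho\sigma}\cdot c$ consists of the $vs\in U_{\rho\sigma c}$ with $(U_{\rho\sigma},v)\models\beta$. This set is closed in $U_{\rho\sigma c}$, because $\beta$ has the form $C_{\Ag}\alpha$ and so is constant along walks. In both cases, Lemma~\ref{lem:closed}(2), applied to $U_\rho\cdot\sigma\subseteq U_{\rho\sigma}$, completes the step.\qed
\end{proof}

\section{Translating $\ldc$ to Finite Automata}\label{sec:translation}

\subsection{Walks with Boundedly Many Crossings}\label{sec:crossing}

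Fix the identities of a Taylor operation, including idempotence. In this subsection, an \emph{algebra} is a finite nonempty set with one operation that satisfies these identities. Subalgebras, quotients and finite products of algebras are algebras. By idempotence, singletons and congruence classes are subalgebras.

\paragraph{\bf Absorption.}
A subalgebra $B$ \emph{absorbs} $A$ if there is a term $t$ such that $t(x_1,\dots,x_n)\in B$ whenever all the arguments lie in $A$ and at most one lies outside $B$. An algebra is \emph{absorption-free} if no proper subalgebra absorbs it. We rely on the following result of Barto and Kozik.

\begin{theorem}[Absorption Theorem {\cite[Thm.~2.11]{BK12}}]\label{thm:absorption}
Let $X$ and $Y$ be absorption-free, and let $R$ be a subalgebra of $X\times Y$. If the bipartite graph with sides $X,Y$ and edge set $R$ is connected, then $R=X\times Y$.
\end{theorem}

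Lemmas~\ref{lem:free} and~\ref{lem:connected} below are standard observations, which we prove for completeness.

\begin{lemma}\label{lem:free}
Quotients and finite products of absorption-free algebras are absorption-free.
\end{lemma}
\begin{proof}
The preimage of an absorbing subalgebra under a surjective homomorphism is absorbing, which settles quotients. Let $X,Y$ be absorption-free and let $B$ absorb $X\times Y$. The projection of $B$ to $X$ absorbs $X$, so it equals $X$. For each $x\in X$, the nonempty set $\{y\mid (x,y)\in B\}$ absorbs $Y$ by idempotence, so it equals $Y$.\qed
\end{proof}

\paragraph{\bf Frames.}
A \emph{frame} is an algebra $A$ with congruences $\theta_a$, for $a$ in a finite nonempty set $G$, and a homomorphism $h$ from $A$ to another algebra. We call $h(x)$ the \emph{colour} of $x$. In our application, the elements will be runs, and the colour of a run will be its state at a fixed time.

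A \emph{walk} is a sequence of steps $x_0\mathrel{\theta_{a_1}}x_1\cdots\mathrel{\theta_{a_n}}x_n$. A step $x\mathrel{\theta_a}y$ is a \emph{crossing} if $h(x)\neq h(y)$. Every subalgebra $B$ of $A$ is a frame by restriction. It is \emph{connected} if any two of its elements are joined by a walk inside $B$. Its \emph{palette} is
\[
\pal(B)=\{(h(x),a,h(y))\mid x,y\in B,\ a\in G,\ x\mathrel{\theta_a}y,\ h(x)\neq h(y)\}.
\]
In a connected frame with a nonempty palette, every colour in use occurs in some triple of the palette.

\begin{lemma}\label{lem:connected}
\begin{enumerate}
\item Let $x_0,\dots,x_n$ be a walk, and let $B_i$ be the subalgebra generated by $x_0,\dots,x_i$. For $i\geq1$, every element of $B_i$ is one step from an element of $B_{i-1}$. Consequently, every $B_i$ is connected.
\item An absorbing subalgebra of a connected frame is connected.
\end{enumerate}
\end{lemma}
\begin{proof}
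For item~1, we have $B_0=\{x_0\}$. If $x_{i-1}\mathrel{\theta_a}x_i$, then for every term $t$,
\[
t(x_0,\dots,x_{i-1},x_i)\mathrel{\theta_a}t(x_0,\dots,x_{i-1},x_{i-1}).
\]
For item~2, let $B$ absorb $A$ by $t$. Take $x,y\in B$ and a walk $z_0,\dots,z_n$ from $x$ to $y$ in $A$. For each argument position of $t$, the elements $t(y,\dots,y,z_i,x,\dots,x)$, with $z_i$ in that position and $i=0,\dots,n$, form a walk in $B$. Concatenating these walks joins $x$ to $y$.\qed
\end{proof}

The next lemma is the heart of the argument. Two subalgebras that both exhibit every kind of crossing can be joined without using all the colours.

\begin{lemma}\label{lem:bridge}
Let $A$ be a connected frame, and let $B,B'$ be subalgebras with $\pal(B)=\pal(B')=\pal(A)\neq\emptyset$. Then some walk from an element of $B$ to an element of $B'$ has all its colours in a proper subalgebra of $h(A)$.
\end{lemma}
\begin{proof}
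Put $Q=h(A)$. Every element of $Q$ occurs in the palette, so $h(B)=h(B')=Q$.

\smallskip\noindent
\emph{Case 1: a proper subalgebra $Q'$ absorbs $Q$.} Then $h^{-1}(Q')$ absorbs $A$, so it is connected by Lemma~\ref{lem:connected}(2). It meets both $B$ and $B'$, and we are done.

\smallskip\noindent
\emph{Case 2: $Q$ is absorption-free.} Let $\delta$ be maximal among the congruences of $Q$ other than $Q^2$. Put $Y=Q/\delta$, and let $g\colon A\to Y$ be the induced homomorphism. Then $Y$ is absorption-free and has at least two elements. Its only congruences are equality and $Y^2$. The classes of $\delta$ are proper subalgebras of $Q$. So, it suffices to find a walk from $B$ to $B'$ on which $g$ is constant.

For $a\in G$, let $\tau_a=\{(g(x),g(y))\mid x\mathrel{\theta_a}y\}$. This is a reflexive and symmetric subalgebra of $Y^2$, so its transitive closure is a congruence. Hence, either $\tau_a$ is equality or the graph $(Y,\tau_a)$ is connected. By the assumption on palettes, each $(p,q)\in\tau_a$ with $p\neq q$ is the image of a $\theta_a$-pair inside $B$, and also of one inside $B'$.

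Let $a_1\cdots a_\ell$ be a list of the members of $G$, repeated $|A|$ times. Any two elements of $A$ are joined by a walk with exactly this sequence of agents, since we can pad a shortest walk with stationary steps. Put $a_{\ell+i}=a_i$ for $1\leq i\leq\ell$, and
\[
R=\{(g(x_0),\dots,g(x_{2\ell}))\mid x_0\in B,\ x_{2\ell}\in B',\ x_{i-1}\mathrel{\theta_{a_i}}x_i\text{ for all }i\}.
\]
This is a subalgebra of $Y^{2\ell+1}$. For an interval $J\subseteq\{0,\dots,2\ell\}$ that contains $\ell$, let $R_J$ be the projection of $R$ to $J$. We prove by induction on $|J|$ that
\begin{equation}\label{eq:invariant}
R_J\text{ is absorption-free and contains every constant tuple.}
\end{equation}
For the whole interval, this gives the required walk.

A walk may stay at any element of $B$ for $\ell$ steps and then go to $B'$. Hence $R_{\{\ell\}}=Y$, which is the base case. Now assume~\eqref{eq:invariant} for $J$, and extend $J$ by an adjacent position $k$. Let $a$ be the agent of the step between $k$ and its neighbour in $J$.

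If $\tau_a$ is equality, then coordinate $k$ copies its neighbour. So $R_{J\cup\{k\}}$ is isomorphic to $R_J$ and contains every constant tuple.

Otherwise, regard $R_{J\cup\{k\}}$ as a bipartite graph with sides $R_J$ and $Y$. We show that any $p\neq q$ with $(p,q)\in\tau_a$ have a common neighbour in $R_J$.
\begin{itemize}
\item Suppose $k<\ell$, so that $a=a_{k+1}$. Choose $x\mathrel{\theta_a}y$ in $B$ with $g(x)=p$ and $g(y)=q$. Take a walk that stays at $y$ in positions $0,\dots,\ell$ and then goes to $B'$. Replacing $y$ by $x$ in positions $0,\dots,k$ gives a second walk from $B$ to $B'$.
\item Suppose $k>\ell$, so that $a=a_k$. Choose such $x,y$ in $B'$. Take a walk that goes from $B$ to $y$ and stays at $y$ in positions $\ell,\dots,2\ell$. Replacing $y$ by $x$ in positions $k,\dots,2\ell$ gives a second walk from $B$ to $B'$.
\end{itemize}
In either case, both walks follow $a_1\cdots a_{2\ell}$ and they agree on $J$. Their images at position $k$ are $q$ and $p$, as required.

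Since $(Y,\tau_a)$ is connected, all of $Y$ lies in one component of the bipartite graph. Every element of $R_J$ has a neighbour, so the graph is connected. Theorem~\ref{thm:absorption} gives $R_{J\cup\{k\}}=R_J\times Y$. This contains every constant tuple, and it is absorption-free by Lemma~\ref{lem:free}.\qed
\end{proof}

\begin{theorem}[Bounded crossings]\label{thm:crossing}
Let $A$ be a frame with $|\pal(A)|\leq m$. If $x$ and $y$ are joined by a walk, then they are joined by a walk with at most $3^m-1$ crossings.
\end{theorem}
\begin{proof}
We use induction on $m$. For $m=0$ there are no crossings. Let $m>0$ and put $N=3^{m-1}-1$. Fix a walk $x_0,\dots,x_n$ from $x$ to $y$, and replace $A$ by the subalgebra that it generates. Then $A$ is connected, by Lemma~\ref{lem:connected}(1). We may assume $|\pal(A)|=m$, since otherwise the induction hypothesis applies.

With $B_i$ as in Lemma~\ref{lem:connected}, take the least $i$ such that $\pal(B_i)=\pal(A)$, and put $B=B_i$. We have $i\geq1$, since $B_0$ is a singleton. The frame $B_{i-1}$ is connected, contains $x$, and has a smaller palette. Each element of $B$ is one step from $B_{i-1}$. So, each element of $B$ is joined to $x$ with at most $N+1$ crossings. In the same way, the reversed walk gives a subalgebra $B'$ with $\pal(B')=\pal(A)$, each element of which is joined to $y$ with at most $N+1$ crossings.

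By Lemma~\ref{lem:bridge}, some $z\in B$ and $z'\in B'$ are joined inside $h^{-1}(Q')$, for a proper subalgebra $Q'$ of $h(A)$. This frame omits a colour, so its palette is smaller than that of $A$. Hence $z$ and $z'$ are joined with at most $N$ crossings. Going from $x$ through $z$ and $z'$ to $y$ takes at most $3N+2=3^m-1$ crossings.\qed
\end{proof}

\subsection{Regularity of Common Knowledge}\label{sec:regular}

Let $\sigma=c_1\cdots c_n$, $u=s_0\cdots s_n$ and $v=t_0\cdots t_n$. We identify $(\sigma,u)$ with the word $s_0(c_1,s_1)\cdots(c_n,s_n)$, and $(\sigma,u,v)$ with $(s_0,t_0)(c_1,s_1,t_1)\cdots(c_n,s_n,t_n)$. The \emph{common-knowledge relation} of a group $G$ in a system is the language
\[
Z_G=\{(\sigma,u,v)\mid u,v\in U_\sigma\text{ are joined by a $G$-walk in }U_\sigma\}.
\]

\begin{theorem}\label{thm:regular}
In a Taylor system, every $Z_G$ is regular. An automaton for it can be computed from the system and $G$.
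\end{theorem}
\begin{proof}
Fix a time $i$ and a $G$-walk in some $U_\sigma$ with $|\sigma|\geq i$. The steps that change the state at time $i$ divide the walk into blocks $0,\dots,k$. The \emph{crossing sequence} of the walk at time $i$ is $q_0a_1q_1\cdots a_kq_k$. Here $q_j$ is the state at time $i$ throughout block $j$, and $a_j$ is the agent of the step that enters block $j$. Let $\mathcal K$ be the finite set of all sequences of this form with $k<3^{|G||S|^2}$.

A nonempty $U_\sigma$ is a subalgebra of a power of $S$. The relations $\approx_a$ are congruences on it, and the projection to time $i$ is a homomorphism. This is a frame whose palette has at most $|G||S|^2$ triples. By Theorem~\ref{thm:crossing}, two runs joined by a $G$-walk are joined by one whose crossing sequence at time $i$ is in $\mathcal K$.

For a word $w=(\rho,u,v)$ with $u,v\in U_\rho$, let $\mathcal K(w)$ consist of those members of $\mathcal K$ that are crossing sequences, at the last time $|\rho|$, of $G$-walks from $u$ to $v$ in $U_\rho$. For all other nonempty words, put $\mathcal K(w)=\emptyset$. We claim that, for nonempty $w,w'$ and any word $z$,
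\begin{equation}\label{eq:nerode}
\mathcal K(w)=\mathcal K(w')\text{ and }wz\in Z_G\quad\text{imply}\quad w'z\in Z_G .
\end{equation}

Write $w=(\rho,u,v)$ and $wz=(\rho\sigma,u\bar u,v\bar v)$. Choose a walk from $u\bar u$ to $v\bar v$ whose crossing sequence $\kappa=q_0a_1\cdots a_kq_k$ at time $|\rho|$ is in $\mathcal K$. Truncating its runs at that time shows that $\kappa\in\mathcal K(w)=\mathcal K(w')$. So $w'=(\rho',u',v')$, and there is a walk $L$ from $u'$ to $v'$ in $U_{\rho'}$ with crossing sequence $\kappa$ at its last time. Let $M$ be the sequence of suffixes, from time $|\rho|$ onwards, of the runs in the first walk.

Both $L$ and $M$ have blocks $0,\dots,k$. In block $j$, the runs of $L$ end in $q_j$ and the suffixes of $M$ begin with $q_j$. Any such run and suffix can therefore be glued at $q_j$ into a member of $U_{\rho'\sigma}$. For $j=0,\dots,k$, first traverse block $j$ of $L$ with the suffix fixed. Then traverse block $j$ of $M$ with the prefix fixed. If $j<k$, move both parts into block $j+1$ at once, which is a single step of agent $a_{j+1}$. The result is a $G$-walk from $u'\bar u$ to $v'\bar v$. This proves~\eqref{eq:nerode}.

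By the Myhill--Nerode theorem, $Z_G$ has a deterministic automaton with at most $n_0=2^{|\mathcal K|}+1$ states, where the extra state is for the empty word. Membership in $Z_G$ is decidable, because each $U_\sigma$ is finite. So we can search for a deterministic automaton with at most $n_0$ states that agrees with $Z_G$ on all words of length at most $2n_0$. The search succeeds. Its result recognises $Z_G$, since two inequivalent automata of that size differ on a word of length at most $2n_0$.\qed
\end{proof}

\subsection{The Translation of Formulas}\label{sec:formulas}

Fix a formula $\alpha_0$ and its system. For each subformula $\alpha$, including those inside guards, let $L(\alpha)=\{(\sigma,u)\mid u\in U_\sigma\text{ and }(U_\sigma,u)\models\alpha\}$.

\begin{proposition}\label{prop:decidable}
If $\Gamma$ has a Taylor polymorphism, then an automaton for each $L(\alpha)$ can be computed, and $\Verif(\Gamma)$ is decidable.
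\end{proposition}
\begin{proof}
Let the polymorphism act coordinatewise on $S=\dom^{\var}$. It commutes with terms and preserves atoms, so it preserves each $T_c$. It also preserves each $\sim_a$. Thus the system of $\alpha_0$ is Taylor. We proceed by induction on $\alpha$. The set of all $(\sigma,u)$ with $u\in U_\sigma$ is regular, which settles atoms and connectives.

\smallskip\noindent
\emph{Case $C_G\alpha$.} A run $(\sigma,u)$ is outside $L(C_G\alpha)$ iff there is $v$ with $(\sigma,u,v)\in Z_G$ and $(\sigma,v)\notin L(\alpha)$. Apply Theorem~\ref{thm:regular} and the usual closure properties of regular languages.

\smallskip\noindent
\emph{Case $\square_P\alpha$.} By Proposition~\ref{prop:guards} and Lemma~\ref{lem:closed}(1), a run $(\rho,u)$ is outside $L(\square_P\alpha)$ iff it extends to a run $(\rho\sigma,v)\notin L(\alpha)$, where $\sigma\in\tr(P)$ and $v$ passes the guards of $\sigma$. Form the product of deterministic automata for the set of runs, for $L(\alpha)$, and for each $L(\beta)$ such that $\beta?$ is a guard of $P$. Whether the extension exists depends only on the state of this product after $(\rho,u)$. For each state, it is a reachability question in the further product with an automaton for $\tr(P)$. There, a guard $\beta?$ may be read only when the automaton for $L(\beta)$ is in an accepting state.

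\smallskip
Finally, $\alpha_0$ is valid iff $L(\alpha_0)$ contains every one-letter word $s\in S$.\qed
\end{proof}

Theorem~\ref{thm:regular} also applies to temporal logic. Extend $\mathrm{CTL}^*$ by the operators $C_G$, and allow arbitrary sets of states as atomic propositions. Evaluate state formulas at runs $(\sigma,u)$. The operator $C_G$ is interpreted in $U_\sigma$, and path quantifiers range over the infinite extensions of the run. For a single, serial transition relation, this is the usual synchronous perfect-recall semantics.

\begin{corollary}\label{cor:ctl}
Model checking this logic over Taylor systems is decidable.
\end{corollary}
\begin{proof}
By induction, each state formula defines an effectively regular set of runs. Only the case of an existential path quantifier applied to a path formula $\psi$ is new. Take the product of the system with deterministic automata for the maximal state subformulas of $\psi$. On this finite transition system, $\psi$ is an ordinary LTL formula. The existence of an extension that satisfies it depends only on the product state, and is decidable.\qed
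\end{proof}

\section{Classifying the Base Languages}\label{sec:classification}

\subsection{Undecidability}

Suppose that the algebra of all polymorphisms of $\Gamma$ has a two-element divisor, with classes $\dom_0,\dom_1\subseteq\dom$. We say that the elements of $\dom_i$ \emph{represent} the bit $i$. For $R\subseteq\{0,1\}^k$, put
\[
R^\sharp=\bigcup_{(i_1,\dots,i_k)\in R}\dom_{i_1}\times\cdots\times\dom_{i_k}.
\]
If the operations of the divisor preserve $R$, then all polymorphisms preserve $R^\sharp$. By~(F1), $R^\sharp(\mathbf x)$ then has a definition $\exists\mathbf z\,(\pi_1\wedge\cdots\wedge\pi_n)$. We write $R(\mathbf x)?$ for the program $\mathbf z:=*;\pi_1?;\dots;\pi_n?$, where $\mathbf z$ are scratch variables that nobody observes. This program extends exactly the histories whose last state satisfies $R^\sharp(\mathbf x)$, and it changes only scratch variables.

The reduction below follows the known ones for unrestricted systems~\cite{MS99,BB18}. The use of a two-element divisor is the standard device from~\cite{BJK05}.

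\begin{proposition}\label{prop:undecidable}
If $\Gamma$ has no Taylor polymorphism, then $\Verif(\Gamma)$ is undecidable. This holds for two agents $a,b$ and formulas $\square_P(\varphi\to C_{\{a,b\}}\psi)$, where $\varphi,\psi$ are Boolean combinations of atoms, and $P$ has one loop and no guards.
\end{proposition}
\begin{proof}
By~(F2), the test $R(\mathbf x)?$ is available for every Boolean relation $R$. By coding finite sets as tuples of bits, we can use variables over any finite sets and test any relation between them. An observer of such a variable sees a tuple over $\dom$ that represents its value.

Let $\mathcal M$ be a deterministic Turing machine that never leaves the left end of its tape. Write its configurations on $n$ cells as words of length $n$ over an alphabet $\Delta$. Write $w\vdash w'$ if $w'$ is the successor of $w$ within those cells. Halting configurations have no successor. Let $H$ be the set of pairs $(w,w')$ of configurations with $w=w'$ or $w\vdash w'$. Construct a deterministic automaton over $\Delta\times\Delta$ that accepts $H$, and whose state also records whether $w$ is the blank initial configuration and whether $w$ is halting. Let $\mathit{Start}$, $\mathit{Step}$ and $\mathit{Acc}$ describe its initial state, transitions and accepting states. Define
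\begin{align*}
P={}&q:=*;\ \mathit{Start}(q)?;\\
&\bigl(x:=*;\ y:=*;\ q':=*;\ \mathit{Step}(q,x,y,q')?;\ q:=q'\bigr)^*;\ \mathit{Acc}(q)?
\end{align*}
Only $a$ observes $x$, only $b$ observes $y$, and nobody observes the other variables. Let
\[
\alpha=\square_P\bigl(\mathit{Init}(q)\to C_{\{a,b\}}\neg\mathit{Halt}(q)\bigr),
\]
where $\mathit{Init}$ and $\mathit{Halt}$ read the recorded information. They are Boolean combinations of equalities with constants.

Consider the final model for the trace with $n\geq1$ iterations. Each agent's view amounts to the arbitrary initial value of her variable, followed by a representation of a word in $\Delta^n$. A pair of such views occurs in the model iff the pair of words is in $H$. Let $w(u)$ be the word in $a$'s view of $u$, and call $u$ \emph{terminating} if $w(u)$ reaches a halting configuration under $\vdash$.

By determinism, either both members of a pair in $H$ reach a halting configuration, or neither does. A step of $a$ preserves the first word, and a step of $b$ preserves the second. So, being terminating is invariant along walks.

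Conversely, suppose $w(u)\vdash w'$. Choose views $\xi$ for $a$ and $\eta$ for $b$ that both represent $w'$. The view of $a$ in $u$ occurs together with $\eta$ in some history $u'$, and $\xi$ occurs together with $\eta$ in some history $v$. Then $u\approx_a u'\approx_b v$ and $w(v)=w'$.

Hence $u$ is terminating iff some walk leads from $u$ to a history satisfying $\mathit{Halt}(q)$. The initial configuration on $n$ cells occurs as some $w(u)$, for every $n\geq1$. Therefore $\alpha$ is valid iff $\mathcal M$ does not halt on the blank tape.\qed
\end{proof}

\subsection{Bounded Common Knowledge}

The first-order translation of~\cite{BBMR22} handles nested knowledge of any fixed depth. So, it is natural to ask when common knowledge can simply be unfolded to a fixed depth. Classical algebra supplies the answer.

\begin{proposition}\label{prop:bounded}
If $\Gamma$ has a Hagemann--Mitschke chain of polymorphisms $p_1,\dots,p_r$, then all formulas
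\[
\square_P\bigl(C_G\alpha\leftrightarrow E_G^{\,r|G|}\alpha\bigr)
\]
are valid. If it has no such chain, then for $G=\{a,b\}$ there are $P$ and $\alpha$ such that $\square_P(E_G^k\alpha\to C_G\alpha)$ is valid for no $k$.
\end{proposition}
\begin{proof}
Let $\sigma\in\tr(P)$, and let $\lambda$ be the composition on $U_\sigma$ of the relations $\approx_a$, $a\in G$, in some order. It is reflexive, contains each of these relations, and is preserved by all polymorphisms. We apply the argument of~\cite{HM73}. If $u_0\mathrel\lambda u_1\mathrel\lambda\cdots\mathrel\lambda u_{r+1}$, then
\[
p_i(u_{i-1},u_i,u_i)\mathrel\lambda p_i(u_i,u_i,u_{i+1})\qquad(1\leq i\leq r).
\]
By the identities, these $r$ pairs form a path from $u_0$ to $u_{r+1}$. So $\lambda^{r+1}\subseteq\lambda^r$, and the ends of any $G$-walk in $U_\sigma$ are joined by one with $r|G|$ steps. The same holds in $S\cdot\sigma$, which is closed in $U_\sigma$ by Proposition~\ref{prop:guards}. This proves the first statement.

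If there is no chain, then~(F3) makes the test $\mathit{Le}(x,y)?$ available, where $\mathit{Le}$ is the order on $\{0,1\}$. Let only $a$ observe $x$ and only $b$ observe $y$. Put
\[
P=\bigl(x:=*;\ \mathit{Le}(x,y)?;\ y:=*;\ \mathit{Le}(y,x)?\bigr)^*,\qquad \alpha=\textstyle\bigvee_{d\in\dom_0}y=d .
\]
After $n\geq1$ iterations, the views are the lists of successive values $x_0,\dots,x_n$ and $y_0,\dots,y_n$. The only constraint is that $y_0,x_1,y_1,\dots,x_n,y_n$ represent a nonincreasing sequence of bits. Call the number of ones in it the \emph{weight} of the history. Then $\alpha$ fails exactly at weight $2n+1$.

Each agent sees every other bit, so a step changes the weight by at most one. Now fix $x_0$ and one representative of each bit. The resulting lists for consecutive weights differ in a single value, which one of the agents does not see. They give a walk from weight $0$ to weight $2n+1$. At its start, $E_G^{2n}\alpha$ holds and $C_G\alpha$ fails.\qed
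\end{proof}

\subsection{The Classification}

Projections on a two-element set cannot form a Hagemann--Mitschke chain. So, by~(F2), a language with such a chain has a Taylor polymorphism. Propositions~\ref{prop:decidable}, \ref{prop:undecidable} and~\ref{prop:bounded} now give our main theorem.

\begin{theorem}[Main result]\label{thm:main}
Let $\Gamma$ be a finite-domain base language with all constants, and let programs be as in Definition~\ref{def:programs}. Then $\Verif(\Gamma)$ is decidable if and only if $\Gamma$ has a Taylor polymorphism. More precisely, exactly one of the following holds.
\begin{enumerate}
\item $\Gamma$ has a Hagemann--Mitschke chain of polymorphisms, of some length $r$. Then $\Verif(\Gamma)$ is decidable, and $C_G$ equals $E_G^{\,r|G|}$ after every program.
\item $\Gamma$ has a Taylor polymorphism but no such chain. Then $\Verif(\Gamma)$ is decidable, although for some two-agent program no fixed $E_G^k$ captures $C_G$.
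\item $\Gamma$ has no Taylor polymorphism. Then $\Verif(\Gamma)$ is undecidable, already for two agents.
\end{enumerate}
\end{theorem}

The decidability criterion can itself be checked. It suffices to search for a cyclic polymorphism whose arity is the least prime above $|\dom|$~\cite{BK12}.

A Boolean language with constants has a Taylor polymorphism iff it is preserved by $\wedge$, $\vee$, majority or $x\oplus y\oplus z$. These are Schaefer's four classes~\cite{Sch78,BJK05}.

\begin{corollary}
For $\dom=\{0,1\}$, $\Verif(\Gamma)$ is decidable iff the predicates and function graphs of $\Gamma$ are all Horn, all dual Horn, all definable in 2-CNF, or all affine.
\end{corollary}

\begin{example}[Parity]
The Dining Cryptographers in~\cite{BBMR22} compute their announcements with $\oplus$. The language with this function and the constants falls under case~1, with $r=1$. After any program over it, however many rounds it has run, common knowledge among $n$ agents equals $n$-fold iterated knowledge.
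\end{example}

\begin{example}[Flooding over lossy links]
Take $\dom=\{0,1\}$ with the function $\vee$ and the predicate $\leq$. The program $m_b:=*;\ (m_b\leq x_a)?;\ x_b:=x_b\vee m_b$, where subscripts name the observers, forwards an alarm from $a$ to $b$. The alarm may be lost without $a$ noticing. The language is preserved by $\vee$, and it expresses the program in the second part of the proof of Proposition~\ref{prop:bounded}. So it falls under case~2. Verification is thus decidable on any given network, for unboundedly many rounds, including when the loop stops on a condition of common knowledge among all agents.
\end{example}

\begin{remark}\label{rem:tests}
If programs could test Boolean combinations of atoms, they could test every relation, and the reduction of Proposition~\ref{prop:undecidable} would apply to every $\Gamma$. A compound condition that is to be tested must therefore be counted as a predicate of $\Gamma$.

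Tests on an individual agent's knowledge of an atom can have the same effect, already over $(\{0,1\},\leq)$. Let a third agent $o$ observe every variable except $z$. Then
\[
z:=*;\ (x\leq z)?;\ (x'\leq z)?;\ (x''\leq z)?;\ (K_o\,z=1)?
\]
announces $x\vee x'\vee x''$. The dual program announces $\neg x\vee\neg x'\vee\neg x''$. These two relations pp-define all Boolean relations, so the reduction applies again.
\end{remark}

\section{Related Work}

\paragraph{\bf Verification of Epistemic Properties of Programs.}
The typed variables, the public control flow and the parametric base language come from~\cite{BBMR22}. That line of work continues in~\cite{BBMR23,BBMR24}, with further translations into first-order logic. Gorogiannis et al.~\cite{GRB17} treat loops by approximation. The method of~\cite{BBMR22} covers infinite domains and arbitrary epistemic tests, which ours does not. In exchange, we obtain an exact decidability boundary for loops and common knowledge.

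\paragraph{\bf Common Knowledge under Perfect Recall.}
Van der Meyden~\cite{Mey98} studied model checking common knowledge in finite environments. Undecidability for unrestricted systems with linear time is due to~\cite{MS99}. Berwanger and van den Bogaard~\cite{BB18} describe the common-knowledge relation as an iterated transduction, and use it to capture the context-sensitive languages. Theorem~\ref{thm:regular} shows that a Taylor operation makes this iteration regular.

For broadcast environments, decidability rests on a finite abstraction of the epistemic models~\cite{Mey96}. In case~2 of Theorem~\ref{thm:main}, the models of a single program can have unboundedly many bisimulation classes. The formulas $E_G^k\alpha$ in the proof of Proposition~\ref{prop:bounded} witness this. Apt and Wojtczak~\cite{AW17} proved a collapse of common knowledge to iterated knowledge in a particular setting of gossip protocols.

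\paragraph{\bf Regular Transitive Closures.}
Crossing sequences are a classical tool~\cite{Hen65}. In regular model checking, a bound on how often each position is rewritten is a known sufficient condition for a transitive closure to be regular~\cite{JN00,BJNT00}. We derive our bound from algebra. We also need it for only one time position at once, so different positions may use different walks.

\paragraph{\bf Constraint Satisfaction.}
Classification by polymorphisms is the method of the algebraic theory of constraint satisfaction~\cite{BJK05,Bul17,Zhu20}. Our decidability proof takes only the Absorption Theorem~\cite{BK12} and its elementary companions from that theory. Proposition~\ref{prop:bounded} is an epistemic reading of known results on congruence $n$-permutability~\cite{HM73,VW14}. Connectivity between solutions of a given instance, under changes of one variable at a time, is studied in~\cite{GKMP09,Kim25}. Here a step may change unboundedly many values, and one question concerns infinitely many models.

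\section{Conclusions}

We classified the finite-domain base languages with constants, for programs with public control flow whose tests are atoms or common knowledge among all agents. Under synchronous perfect recall, verification with loops and common knowledge is decidable exactly for the Taylor languages. The reason is that chains of indistinguishability can be rerouted so that they change the state at any given time only boundedly often.

Our automata are very large, and we have not determined the complexity of the decidable cases. A polynomial bound in Theorem~\ref{thm:crossing} would be a first step towards a practical method. We also leave open the classification for programs that announce individual knowledge or ignorance inside loops, and the extension to infinite domains.

\end{document}
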